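# Improved Tail Precision in Estimating Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial with random covariates, regression adjustment never increases the asymptotic variance of the Average Treatment Effect (ATE) estimate. That guarantee does not cover errors of a fixed size, which least squares can make far more often than the difference in means. We construct an adjusted estimator for which the comparison holds in the tails as well. It attains the semiparametric variance bound. At every exponential confidence level below a chosen ceiling, and for every population within a chosen fourth moment bound, its margins of error are at most those of the difference in means. An exact condition for strict improvement is derived, and where the condition fails no consistent estimator with the same guarantee can improve. Neither the ceiling nor the moment bound can be removed.

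## 1 Introduction

The ATE of a randomized trial is $\tau=\mathbb E[T]-\mathbb E[C]$, where $T$ and $C$ are the responses under treatment and control. With $n_T$ treated and $n_C$ control subjects, $N$ in all, it can be estimated by the difference in means $\hat\tau_{\rm diff}$. It can also be estimated by $\hat\tau_{\rm reg}$, which fits least squares in each arm and evaluates both fits at the pooled covariate mean. Pitkin et al. (2013, Theorem 4.5) showed that, with random covariates and no linearity assumption,
$$\operatorname{AVar}(\hat\tau_{\rm reg})\le \operatorname{AVar}(\hat\tau_{\rm diff}),$$
with equality if and only if the population slopes satisfy $\beta_C=-(n_C/n_T)\beta_T$.

This inequality concerns errors of order $N^{-1/2}$. An error large enough to reverse the sign of the effect has a fixed size. For light-tailed responses its probability under $\hat\tau_{\rm diff}$ is exponentially small, and the natural measure of precision is the exponent. By that measure $\hat\tau_{\rm reg}$ can fail completely. Section 4.5 gives a correctly specified linear model, with $R^2$ as close to one as desired, in which its exponent is zero.

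Two lines of research bear on the problem. The first refines the variance comparison, and the second studies error exponents. They are reviewed in Sections 2 and 3. We know of no result in either that gives an adjusted estimator dominating the difference in means in its exponents, population by population.

Theorem 4.2 supplies such an estimator, together with the exact condition for equality. In the linear model with independent errors, the condition is again $\beta_C=-(n_C/n_T)\beta_T$. In general it is a different condition, and a strict gain in variance need not permit any gain in the tails.

## 2 Variance framework

Answering Freedman (2008), Lin (2013) proved the variance inequality for a fixed finite population. Versions for sampled subjects appear in Yang and Tsiatis (2001), Tsiatis et al. (2008) and Negi and Wooldridge (2021). Nonlinear adjustment can lower the variance further, to the semiparametric bound of Hahn (1998). Cohen and Fogarty (2024) calibrate nonlinear adjustments so that they do no asymptotic harm.

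Later work lets the number of covariates grow (Lei and Ding 2021; Lu, Yang and Wang 2023), derives finite-sample concentration bounds (Song 2025), and expands a capped mean squared error to second order (Kelley and Wager 2026). These results compare variances or squared errors, or else bound tail probabilities from above. They do not compare the true error exponents of the adjusted and unadjusted estimators.

## 3 Large deviation framework

Bahadur (1960) bounded the error exponent of a consistent estimator by a change of measure, and Kester and Kallenberg (1986) studied when the bound is attained. Building procedures from Kullback–Leibler neighborhoods of the empirical distribution is an idea of Hoeffding (1965). It was developed by Kitamura and Otsu (2005) for minimax estimation under moment conditions, and by Van Parys, Mohajerin Esfahani and Kuhn (2021) for optimization. We borrow both devices.

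The closest work on auxiliary variables is that of Kontoyiannis and Meyn (2008). They improve the exponent of a sample mean by reporting it only when an auxiliary average is near its known expectation. Here the covariate distribution is unknown and an estimate is always reported.

The criterion of dominance in exponents at every population comes from the study of designs without covariates. Wang, Ariu and Proutiere (2024) show that equal allocation cannot be dominated with two Bernoulli arms. Imbens, Qin and Wager (2025) show that it can be with three or more Gaussian arms. We hold the design fixed and ask whether covariates allow the estimator to be dominated.

## 4 Random X formulation

Index the arms by $a\in\{T,C\}$, with signs $s_T=1$ and $s_C=-1$. The proportions $\pi_a=n_a/N\in(0,1)$ are fixed as $N$ grows. Arm $a$ supplies $n_a$ independent draws of $(X,Y)$ from a law $P_a$, and the arms are independent. Nothing is assumed about the $p$ covariates. After a logistic transformation of each coordinate we may take $X\in[0,1]^p$. References to least squares and linear functions concern the original coordinates.

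A pair of laws $Q=(Q_T,Q_C)$ is *balanced* if its two covariate marginals agree. A *population* is a balanced pair whose responses have finite fourth moments. Write $\mathcal P_B$ for the populations with $\mathbb E Y^4\le B$ in each arm. An estimator is *consistent* if it converges in probability to $\tau$ at every population.

For a pair of functions $f=(f_T,f_C)$, put
$$Q[f]=\sum_a\pi_a\int f_a\,dQ_a,\qquad \operatorname{Var}_Q[f]=\sum_a\pi_a\operatorname{Var}_{Q_a}(f_a),\qquad K(Q,P)=\sum_a\pi_a\,\mathrm{KL}(Q_a\|P_a).$$

### 4.1 ATE definition and margins of error

Let $S_a=s_ay/\pi_a$ and $\tau(Q)=Q[S]$. The ATE is $\tau=\tau(P)$. If $F$ is the pair of empirical distributions, then $\hat\tau_{\rm diff}=\tau(F)$.

For a function $h$ of the covariates let $S^h_a=s_a(y-h(x))/\pi_a$, so that $Q[S^h]=\tau(Q)$ for balanced $Q$. Write $m_a(x)=\mathbb E_a[Y\mid X=x]$ and $h_*=\pi_Cm_T+\pi_Tm_C$. Then
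$$S^{h_*}_a=s_a(y-m_a)/\pi_a+m_T-m_C,$$
and expanding the square gives
$$V(h):=\operatorname{Var}_P[S^h]=V_*+\frac{\operatorname{Var}\{h(X)-h_*(X)\}}{\pi_T\pi_C},\qquad V_*=V(h_*).$$
Here $V_*$ is the semiparametric bound. The asymptotic variances of the two classical estimators, scaled by $N$, are $V_{\rm diff}=V(0)$ and the minimum $V_{\rm reg}$ of $V(h)$ over linear $h$. Thus $V_*\le V_{\rm reg}\le V_{\rm diff}$ whenever $V_{\rm reg}$ is defined.

The *upper margin of error* of an estimator $\hat\theta$ at *level* $r>0$ is
$$\rho^+(\hat\theta;P,r)=\inf\Big\{\varepsilon\in\mathbb R:\ \limsup_N N^{-1}\log\Pr{}_P(\hat\theta-\tau>\varepsilon)<-r\Big\}.$$
It is the allowance for overestimation needed for confidence $1-e^{-Nr}$. The lower margin $\rho^-$ is defined with $\tau-\hat\theta$ in place of $\hat\theta-\tau$.

Let $\Lambda_P(\lambda)=\sum_a\pi_a\log\int e^{\lambda S_a}dP_a$. When this is finite, the *tilt* $P^\lambda$ is the pair with $dP_a^\lambda\propto e^{\lambda S_a}dP_a$. Define
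$$u(P,r)=\inf_{\lambda>0}\frac{\Lambda_P(\lambda)+r}{\lambda},\qquad \ell(P,r)=-\inf_{\lambda>0}\frac{\Lambda_P(-\lambda)+r}{\lambda}.$$
For $Q$ with integrable responses,
$$K(Q,P^\lambda)=K(Q,P)-\lambda\tau(Q)+\Lambda_P(\lambda).\tag{1}$$
The left side is nonnegative, so
$$\ell(P,r)\le\tau(Q)\le u(P,r)\quad\text{whenever }K(Q,P)\le r.\tag{2}$$

Call a level $r>0$ *regular* if $r=K(P^\lambda,P)=\lambda\Lambda_P'(\lambda)-\Lambda_P(\lambda)$ for some $\lambda>0$ interior to $\{\Lambda_P<\infty\}$. This $\lambda$ is unique. If $\Lambda_P$ is finite near zero and $V_{\rm diff}>0$, all small levels are regular.

**Lemma 4.1.** *For every population and every $r>0$,*
$$\rho^+(\hat\tau_{\rm diff};P,r)=u(P,r)-\tau,\qquad \rho^-(\hat\tau_{\rm diff};P,r)=\tau-\ell(P,r).$$
*At a regular level, $u(P,r)=\tau(P^\lambda)=\Lambda_P'(\lambda)$.*

All proofs are in the appendix. The tilt $P^\lambda$ describes the sample when the difference in means errs at level $r$. It favors high responses under treatment and low responses under control, so it usually unbalances the covariates. That imbalance can be observed.

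### 4.2 ATE estimation

Fix constants $B,R\in(0,\infty)$, as large as desired. Let $b$ be the largest power of two not exceeding $N^{1/(4p+8)}$, and divide the cube into $b^p$ dyadic cells $c$ of side $1/b$. Let $q_a(c)$ be the fraction of arm $a$ in cell $c$, and let $\bar Y_a(c)$ be its mean response there. Put
$$q=\pi_Tq_T+\pi_Cq_C,\qquad \Delta=\tfrac12\sum_c|q_T(c)-q_C(c)|.$$
The estimator is built in two steps.

**1. A pilot estimator.** Regress on the cell indicators, capping the weights:
$$\hat\tau_{\rm strat}=\sum_as_a\sum_c\min\{q(c),2q_a(c)\}\,\bar Y_a(c).$$
Empty cells contribute zero. Without the cap this is the usual post-stratified estimator.

**2. A guard.** Coarsen each observation. Move $x$ to the center of its cell, clip $y$ to $[-b,b]$, and round it toward zero to a multiple of $1/b$. The resulting grid has $M\le3N^{1/4}$ points. Let $G$ be the pair of empirical distributions of the coarsened data, and set
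$$U=\min\Big\{\tau(G)+\sqrt\Delta,\ \inf_{P'}u\big(P',K(G,P')\big)\Big\},$$
$$L=\max\Big\{\tau(G)-\sqrt\Delta,\ \sup_{P'}\ell\big(P',K(G,P')\big)\Big\}.$$
Here $P'$ ranges over the members of $\mathcal P_B$ supported on the grid with $K(G,P')\le R$. We take $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

By (2), $L\le\tau(G)\le U$. Put $\gamma=\{(U-L)/2\}^4$, which is at most both $\Delta^2$ and $(U-L)/2$. Define
$$\hat\tau_{\rm guard}=\text{the point of }\big[L+\gamma-b^{-1/2},\ U-\gamma+b^{-1/2}\big]\text{ nearest to }\hat\tau_{\rm strat}.$$

The reasoning is as follows. Under a candidate population $P'$, the observed sample has probability about $e^{-NK(G,P')}$. At that level the difference in means can reach $u(P',K(G,P'))$. An estimate in $[L,U]$ is therefore defensible under every candidate at once. Shrinking by $\gamma$ produces strict improvement, and widening by $b^{-1/2}$ leaves errors of order $N^{-1/2}$ untouched.

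### 4.3 Relative performance of ATE estimators

Call an estimator $\hat\theta$ *safe* if
$$\rho^\pm(\hat\theta;P,r)\le\rho^\pm(\hat\tau_{\rm diff};P,r)\qquad\text{for all }P\in\mathcal P_B\text{ and }0<r<R.$$
Call a regular level $r=K(P^\lambda,P)$ *blocked* if either

1. $P^\lambda$ is balanced, or
2. for some $\lambda'>\lambda$, $P^{\lambda'}\in\mathcal P_B$ and $K(P^\lambda,P^{\lambda'})\le R$.

Both conditions require some tilt to give the two arms exactly the same covariate distribution. Replacing $Y$ by $-Y$ exchanges the two margins, so we state the finer results for $\rho^+$ only.

**Theorem 4.2.**

*(a) For every population, whether or not in $\mathcal P_B$, $\sqrt N(\hat\tau_{\rm guard}-\tau)\Rightarrow\mathcal N(0,V_*)$.*

*(b) $\hat\tau_{\rm guard}$ is safe.*

*(c) Let $P\in\mathcal P_B$ and let $r<R$ be regular. Then*
$$\rho^+(\hat\tau_{\rm guard};P,r)<\rho^+(\hat\tau_{\rm diff};P,r)$$
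*if and only if $r$ is not blocked. If $r$ is blocked, no consistent safe estimator satisfies this strict inequality.*

*(d) Let $P\in\mathcal P_B$ have $V_{\rm diff}>0$ and $\Lambda_P$ finite near zero. Put $V_\circ=V_{\rm diff}$ if some $\lambda'>0$ has $P^{\lambda'}\in\mathcal P_B$ and $K(P,P^{\lambda'})\le R$. Put $V_\circ=V_*$ otherwise. As $r\downarrow0$,*
$$\frac{\rho^+(\hat\tau_{\rm diff};P,r)}{\sqrt{2r}}\to\sqrt{V_{\rm diff}},\qquad \frac{\rho^+(\hat\tau_{\rm guard};P,r)}{\sqrt{2r}}\to\sqrt{V_\circ}.$$
*No consistent safe estimator has a lower limit smaller than $\sqrt{V_\circ}$.*

Part (a) retains the variance inequality of Pitkin et al., with the efficient variance and no moment condition on $X$. Attaining $V_*$ is not new, and (b) alone would be satisfied by $\hat\tau_{\rm diff}$ itself. The contribution is that one estimator has these properties and also improves strictly at every regular level where a consistent safe estimator can. By (d), at small levels the improvement is the largest possible.

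The proofs of (b) and (c) apply to any pilot. If $\hat\tau_{\rm reg}$ is preferred, it can be guarded in the same way. The result equals $\hat\tau_{\rm reg}$ with probability tending to one whenever that estimator is $\sqrt N$-consistent.

**Corollary 4.3.** *Let $P\in\mathcal P_B$.*

*(a) Suppose that in each arm $Y-m_a(X)$ is independent of $X$. The improvement is strict at every regular $r<R$ unless $m_T/\pi_T+m_C/\pi_C$ is almost surely constant, and in that case it is strict at none. For linear $m_a$ and a nonsingular covariate covariance, the exception is $\beta_C=-(n_C/n_T)\beta_T$.*

*(b) Suppose the response is binary, both success probabilities lie in $[\eta,1-\eta]$, and $R\ge\log(1/\eta)$. Suppose also that $m_T$ is not almost surely an affine function of $m_C$ with negative slope. Then for every $\varepsilon\in(0,1-\tau)$, $\Pr(\hat\tau_{\rm guard}-\tau\ge\varepsilon)$ decays at a strictly faster exponential rate than $\Pr(\hat\tau_{\rm diff}-\tau\ge\varepsilon)$.*

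When $\tau<0$, the choice $\varepsilon=-\tau$ in (b) gives the probability of recommending the inferior treatment.

### 4.4 Alternative conditions

One might hope to dispense with $B$ or with $R$. Doing so destroys the gain.

**Proposition 4.4.** *Let $r$ be a regular level of a population $P$. Then $\rho^+(\hat\theta;P,r)\ge\rho^+(\hat\tau_{\rm diff};P,r)$ in each of the following cases.*

*(a) $\hat\theta$ is safe with $R=\infty$ and $B<\infty$, and $|Y|\le B^{1/4}$ under $P$.*

*(b) $\hat\theta$ is safe with $B=\infty$ and $R>\log2$.*

The second part uses distant point masses, in the manner of Bahadur and Savage (1956).

### 4.5 Illustration on two populations

The first population shows that least squares is not safe.

**Proposition 4.5.** *Let $X\sim\mathcal N(0,1)$, $T=\tau+\beta X+e$ and $C=\beta X+e$, where $\beta\neq0$ and $e$ is standard Laplace and independent of $X$. Then $V_{\rm reg}/V_{\rm diff}=2/(2+\beta^2)$, but $\rho^+(\hat\tau_{\rm reg};P,r)=\infty$ for every $r>0$.*

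Every level is regular here, and $\hat\tau_{\rm diff}$ has finite margins. If $P\in\mathcal P_B$, Corollary 4.3 shows that $\hat\tau_{\rm guard}$ improves on them strictly at every $r<R$.

The second population shows that blocking is not determined by the variances. Take equal arms, a binary response, and $X$ uniform on $\{0,1\}$, with
$$m_T(0)=0,\quad m_T(1)=\tfrac14,\qquad m_C(0)=\tfrac12,\quad m_C(1)=0.$$
The slopes are $1/4$ and $-1/2$, so $V_{\rm reg}<V_{\rm diff}$. At $\lambda'=\frac12\log3$ the tilted covariate weights are $(1,\frac32)$ under treatment and $(\frac23,1)$ under control. These are proportional, so $P^{\lambda'}$ is balanced.

For $0\le\lambda\le\lambda'$, the density of $P^\lambda$ with respect to $P^{\lambda'}$ is at most $3$. Hence, if $B\ge1$ and $R\ge\log3$, every level with $\lambda\le\lambda'$ is blocked. Adjustment lowers the variance here, yet no consistent safe estimator lowers these upper margins.

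## 5 Conclusion

The advantage of covariate adjustment extends from the variance to the error exponents, provided the adjusted estimate is kept within an interval determined by the data. The condition on two slopes is replaced by a condition on the covariate distributions of the tilted arms.

The results are asymptotic, with $p$ fixed. The grid is refined slowly, and we claim nothing about moderate samples or the cost of computing $L$ and $U$. At levels that are not regular, which include all levels when the relevant tail is heavy, we prove safety but do not characterize strictness. The size of the gain is shown to be optimal only as $r\downarrow0$.

## 6 Technical appendix

### Preliminaries

We use three standard facts (Dembo and Zeitouni 1998; Dupuis and Ellis 1997).

- **Cramér's theorem.** Averages of i.i.d. real variables with log moment generating function $\Lambda$ obey the large deviation upper and lower bounds with rate $\sup_\lambda\{\lambda t-\Lambda(\lambda)\}$.
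- **Types.** The empirical distribution of $n$ draws from a law $\mu$ on $M$ points takes at most $(n+1)^M$ values. It takes the value $\nu$ with probability at most $e^{-n\mathrm{KL}(\nu\|\mu)}$.
- **Divergences.** $K$ is jointly lower semicontinuous under weak convergence. The Hellinger metric, $H(Q,P)^2=\sum_a\pi_a\int(\sqrt{dQ_a}-\sqrt{dP_a})^2$, satisfies $H^2\le K$, and $H\to0$ implies that the total variation distance tends to zero.

*Coarsening.* Let $\tilde P$ be the image of $P$ under coarsening. The coarsened response $\tilde y$ lies between $0$ and $y$, and $|y-\tilde y|\le(1+y^2)/b$. Thus $\tau(\tilde P)=\tau+O(1/b)$, and $P\in\mathcal P_B$ implies $\tilde P\in\mathcal P_B$.

If $\Lambda_P(\lambda)<\infty$, dominated convergence with the bound $1+e^{\lambda S_a}$ gives $\Lambda_{\tilde P}(\lambda)\to\Lambda_P(\lambda)$ and $\tilde P^\lambda\to P^\lambda$ weakly. Counting types gives
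$$\Pr{}_P\{K(G,\tilde P)>r\}\le(N+1)^{2M}e^{-Nr}=e^{-Nr+o(N)}.\tag{3}$$

*Small levels.* Suppose $P[e^{\alpha|f|}]\le A_0$ and $\operatorname{Var}_P[f]\le v$, where $\alpha,v>0$. By Taylor's theorem, for small $\lambda>0$,
$$\sum_a\pi_a\log\int e^{\lambda f_a}dP_a\le\lambda P[f]+\lambda^2v/2+O(\lambda^3).$$
Take $\lambda=\sqrt{2r/v}$. Apply (1) with $f$ in place of $S$, and apply Chernoff's bound. For small $r$ this gives a number $\xi=P[f]+\sqrt{2vr}+O(r)$ such that
$$Q[f]\le\xi\ \text{ whenever }K(Q,P)\le r,\qquad \Pr{}_P(F[f]>\xi)\le e^{-Nr}.\tag{4}$$
The constants depend only on $\alpha,A_0,v$ and $\pi_T$.

**Lemma 6.1.** *Let $K(Q,P)\le\kappa$.*

*(i) If $\limsup\Pr_Q(E_N)>0$, then $\limsup N^{-1}\log\Pr_P(E_N)\ge-\kappa$.*

*(ii) If $\Pr_Q(\hat\theta>t')\to1$ for all $t'<t$, then $\rho^+(\hat\theta;P,\kappa)\ge t-\tau(P)$.*

*(iii) If $\hat\theta$ is safe, $P\in\mathcal P_B$ and $0<\kappa<R$, then $\Pr_Q(\hat\theta>t')\to1$ for all $t'<\ell(P,\kappa)$.*

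*Proof.* The log likelihood ratio of the sample, divided by $N$, tends to $K(Q,P)$ in $Q$-probability. So for each $\eta>0$,
$$\Pr{}_P(E_N)\ge e^{-N(\kappa+\eta)}\{\Pr{}_Q(E_N)-o(1)\}.$$
This proves (i), and (ii) follows from the definition of $\rho^+$. For (iii), take $t'<t''<\ell(P,\kappa)$. Safety and Lemma 4.1 give $\limsup N^{-1}\log\Pr_P(\hat\theta<t'')<-\kappa$. By (i), $\Pr_Q(\hat\theta<t'')\to0$. ∎

The next lemma identifies the samples at which the lower end of the guard leaves no room.

**Lemma 6.2.** *Let $Q$ have integrable responses, nonconstant in at least one arm. Suppose that $Q_j\to Q$ weakly, $P_j\in\mathcal P_B$, $\kappa_j=K(Q_j,P_j)\to\kappa<\infty$, and $\liminf\ell(P_j,\kappa_j)\ge\tau(Q)$. Then there are $P^*\in\mathcal P_B$ and $\mu\ge0$ with $Q=(P^*)^{-\mu}$ and $K(Q,P^*)=\kappa$.*

*Proof.* The class $\mathcal P_B$ is tight and weakly closed. Along a subsequence, $P_j\to P^*\in\mathcal P_B$, and $K(Q,P^*)\le\kappa$. If $\kappa=0$, take $\mu=0$.

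Now let $\kappa>0$. By the definition of $\ell$, there are $\mu_j>0$ and $\eta_j\to0$ with
$$\Lambda_{P_j}(-\mu_j)+\kappa_j+\mu_j\tau(Q)\le\eta_j\mu_j.\tag{5}$$
Pass to a subsequence with $\mu_j\to\mu\in[0,\infty]$.

Suppose $\mu=0$. Jensen's inequality gives $\Lambda_{P_j}(-\mu_j)\ge-\mu_j\tau(P_j)\to0$. Then (5) forces $\kappa\le0$, a contradiction.

Suppose $\mu=\infty$. The ratio $\Lambda_{P_j}(-\nu)/\nu$ is nondecreasing in $\nu$, by convexity. So (5) and Fatou's lemma for weak convergence give $\Lambda_{P^*}(-\nu)/\nu\le-\tau(Q)$ for every $\nu>0$. Letting $\nu\to\infty$ yields
$$\sum_a\pi_a\operatorname*{ess\,inf}_{P^*_a}S_a\ge\tau(Q).$$
Since $Q_a\ll P_a^*$, the response is then constant in both arms of $Q$, again a contradiction.

Thus $0<\mu<\infty$. Fatou's lemma and (5) give $\Lambda_{P^*}(-\mu)+\kappa+\mu\tau(Q)\le0$. By (1),
$$0\le K\big(Q,(P^*)^{-\mu}\big)\le K(Q,P^*)-\kappa\le0.\qquad∎$$

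### Proof of Lemma 4.1

We have $\mathbb E e^{N\lambda\hat\tau_{\rm diff}}=e^{N\Lambda_P(\lambda)}$. For $t>u(P,r)$, Chernoff's bound shows that $\Pr(\hat\tau_{\rm diff}>t)$ has exponent greater than $r$. For $t<\tau$, this probability tends to one.

For $\tau\le t<u(P,r)$, choose $t'\in(t,u(P,r))$. Then $\lambda t'-\Lambda_P(\lambda)\le r$ for $\lambda>0$ by the definition of $u$, and for $\lambda\le0$ by Jensen's inequality. Group the subjects into i.i.d. blocks with proportions $\pi_a$. Cramér's lower bound shows that the exponent at $t$ is at most $r$. This gives $\rho^+$, and $\rho^-$ is symmetric.

At a regular level, (2) gives $u\ge\tau(P^\lambda)$. Substituting $\lambda$ in the definition of $u$ gives equality. ∎

### Proof of Theorem 4.2(a)

Let $\omega(c)$ be the population probability of cell $c$, and discard null cells. Put
$$z(c)=\max_a\big|\sqrt{q_a(c)/\omega(c)}-1\big|,\qquad \zeta=\min(1,10z),\qquad Z=\sum_c\omega z^2.$$
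Let $w_a=\min(q/q_a,2)$, with $w_a=1$ where $q_a=0$.

If $z<1/10$, then $q/q_a$ lies between $\{(1-z)/(1+z)\}^2$ and its reciprocal, which is less than $2$. Also $q_a\le\omega(1+z)^2$ and $(1+z)\zeta\le11z$ in every cell. It follows that
$$|w_a-1|\le\zeta,\qquad \mathbf 1\{q>2q_a\}\le\zeta^2,\qquad \sum_c\omega\zeta^2\le100Z,\qquad \sum_cq_a\zeta^2\le121Z.\tag{6}$$
Cauchy–Schwarz gives $\Delta^2\le4Z$. Moreover,
$$\mathbb EZ\le\sum_{a,c}\frac{\mathbb E(q_a-\omega)^2}{\omega}\le\sum_a\frac{b^p}{n_a}=O(N^{-3/4}).$$

Let $m_a^N$ be the population mean of $Y$ within each cell of arm $a$. Direct substitution shows that
$$\hat\tau_{\rm strat}=F[\varphi^N+f+g],\tag{7}$$
where
$$\varphi^N_a=\frac{s_a(y-m_a^N)}{\pi_a}+m_T^N-m_C^N,\qquad f_a=\frac{s_a(w_a-1)(y-m_a^N)}{\pi_a},$$
$$g_T=g_C=-\sum_as_a(1-2q_a/q)_+\,m_a^N,$$
with $g=0$ where $q=0$.

We have $P[\varphi^N]=\tau$. Martingale convergence gives $\varphi^N\to S^{h_*}$ in $L^2$ in each arm. Hence $\sqrt N(F[\varphi^N]-\tau)\Rightarrow\mathcal N(0,V_*)$.

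Given the cells of all subjects, $F[f]$ has mean zero. By (6) and Cauchy–Schwarz, its conditional variance is at most
$$\sum_an_a^{-1}(121Z)^{1/2}\Big\{\sum_cq_a\operatorname{Var}_a(Y\mid c)^2\Big\}^{1/2}=o_P(N^{-1}).$$
By (6) and Hölder's inequality,
$$|F[g]|\le(121Z)^{3/4}\Big\{\sum_cq\,(|m_T^N|+|m_C^N|)^4\Big\}^{1/4}=O_P(N^{-9/16}).$$
In both displays the sum in braces has bounded expectation, because $Y$ has four moments. So $\hat\tau_{\rm strat}$ has the stated limit.

The interval defining $\hat\tau_{\rm guard}$ contains every point within $b^{-1/2}-\Delta^2$ of $\tau(G)$. We have $\Delta^2=O_P(N^{-3/4})$ and $\hat\tau_{\rm strat}-\tau(G)=O_P(N^{-1/2}+b^{-1})$. Both are $o_P(b^{-1/2})$, so $\hat\tau_{\rm guard}=\hat\tau_{\rm strat}$ with probability tending to one. ∎

For any pilot, the guarded estimate lies within $\sqrt\Delta+b^{-1/2}$ of $\tau(G)$, and so it is consistent.

### Proof of Theorem 4.2(b)

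Let $P\in\mathcal P_B$, $r<R$ and $t>u(P,r)$. Choose $\lambda>0$ and $r'\in(r,R)$ with $\{\Lambda_P(\lambda)+r'\}/\lambda<t$. If $K(G,\tilde P)\le r'$, then $\tilde P$ is one of the candidates defining $U$. Therefore
$$\hat\tau_{\rm guard}\le U+b^{-1/2}\le\frac{\Lambda_{\tilde P}(\lambda)+r'}{\lambda}+b^{-1/2},$$
which is below $t$ for large $N$. By (3), $\Pr(\hat\tau_{\rm guard}>t)$ has exponent at least $r'>r$. Lemma 4.1 finishes the proof for $\rho^+$, and $\rho^-$ is symmetric. ∎

### Proof of Theorem 4.2(c)

Write $\Lambda=\Lambda_P$ and $t=\tau(P^\lambda)$, so that $r=\lambda t-\Lambda(\lambda)$.

*Without strict improvement, the level is blocked.* Suppose $\rho^+(\hat\tau_{\rm guard};P,r)\ge t-\tau$. For each $j$,
$$\limsup_N N^{-1}\log\Pr(\hat\tau_{\rm guard}>t-1/j)\ge-r.$$
Comparing with (3), we find sample sizes $N_j\to\infty$ and samples for which
$$\hat\tau_{\rm guard}>t-1/j,\qquad K(G_j,\tilde P_j)\le r+1/j.$$
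As in (b), for large $j$,
$$U_j\le\{\Lambda_{\tilde P_j}(\lambda)+r+1/j\}/\lambda\to t.$$
But $t-1/j<U_j-\gamma_j+o(1)$. Hence $\gamma_j\to0$ and $U_j\to t$. By the definition of $\gamma_j$, both $L_j$ and $\tau(G_j)$ also tend to $t$. Now (1) gives
$$K(G_j,\tilde P_j^\lambda)\le r-\lambda t+\Lambda(\lambda)+o(1)=o(1).$$
Therefore $G_j\to P^\lambda$ weakly.

If $P^\lambda$ is balanced, the level is blocked. Otherwise some continuous function of $x$ has different means in its two arms, so $\liminf\Delta_j>0$. For large $j$, then, $L_j$ equals the supremum in its definition. Choose candidates $P_j$ with $\ell(P_j,K(G_j,P_j))\to t$, and pass to a subsequence on which $K(G_j,P_j)$ converges.

Since $r>0$, the response is nonconstant in some arm of $P^\lambda$. Lemma 6.2 gives $P^*\in\mathcal P_B$ with $P^\lambda=(P^*)^{-\mu}$ and $K(P^\lambda,P^*)\le R$. Here $\mu>0$, because $P^\lambda$ is not balanced. Inverting the tilt gives $P^*=P^{\lambda+\mu}$, so the level is blocked.

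*At a blocked level, strict improvement is impossible.* Let $\hat\theta$ be consistent and safe. If $P^\lambda$ is balanced, it is a population, because $\lambda$ is interior to $\{\Lambda<\infty\}$. Consistency there and Lemma 6.1(ii) give $\rho^+(\hat\theta;P,r)\ge t-\tau$.

Otherwise let $\lambda'$ be as in the second blocking condition. For $\nu\in[\lambda,\lambda')$, put
$$\kappa(\nu)=K(P^\nu,P^{\lambda'})=\Lambda(\lambda')-\Lambda(\nu)-(\lambda'-\nu)\Lambda'(\nu).\tag{8}$$
This is positive, and its derivative is $-(\lambda'-\nu)\Lambda''(\nu)<0$. Thus $0<\kappa(\nu)<R$ for $\nu\in(\lambda,\lambda')$. Substituting $\lambda'-\nu$ in the definition of $\ell$ gives
$$\ell\big(P^{\lambda'},\kappa(\nu)\big)\ge\Lambda'(\nu)>t.$$
Lemma 6.1(iii), applied at the population $P^{\lambda'}$, shows that $\Pr_{P^\nu}(\hat\theta>t)\to1$. By Lemma 6.1(i),
$$\limsup_N N^{-1}\log\Pr{}_P(\hat\theta>t)\ge-K(P^\nu,P).$$
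As $\nu\downarrow\lambda$ the right side tends to $-r$. Hence $\rho^+(\hat\theta;P,r)\ge t-\tau$. This applies in particular to $\hat\tau_{\rm guard}$. ∎

### Proof of Theorem 4.2(d)

As $\lambda\downarrow0$, we have $r\sim\lambda^2V_{\rm diff}/2$ and $\Lambda_P'(\lambda)-\tau\sim\lambda V_{\rm diff}$. This gives the limit for $\hat\tau_{\rm diff}$.

If a $\lambda'$ as in the statement exists, the function in (8) is decreasing on $[0,\lambda')$. All small levels are then blocked, and (c) gives the remaining claims. Assume from now on that no such $\lambda'$ exists.

*Step 1: the lower bound.* Consistency gives $\rho^+\ge0$, so suppose $V_*>0$. Let $\varphi=S^{h_*}-\tau$. By clipping and recentering its two components, approximate $\varphi$ in $L^2$ by bounded pairs
$$\psi_a=\psi_a^{(1)}(x,y)+\psi^{(2)}(x),\qquad \mathbb E_a[\psi_a^{(1)}\mid X]=0,\quad \mathbb E\psi^{(2)}=0.$$
For small $\theta$, $Q=(1+\theta\psi)P$ is a population, with
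$$K(Q,P)=\theta^2P[\psi^2]/2+O(\theta^3),\qquad \tau(Q)=\tau+\theta P[\psi\varphi].$$
Take $\theta=\sqrt{2r/V}$ with $V>P[\psi^2]$, so that $K(Q,P)\le r$ for small $r$. By Lemma 6.1(ii), every consistent estimator has $\rho^+\ge\sqrt{2r}\,P[\psi\varphi]/\sqrt V$. Now let $\psi\to\varphi$ and $V\to V_*$.

If $V_*=V_{\rm diff}$, the matching upper bound follows from (b). Assume $V_*<V_{\rm diff}$, and fix $v>V_*$.

*Step 2: the pilot.* On the event $K(G,\tilde P)\le r$, the inequality $H^2\le K$ gives $Z=O(r)$. The quantities $Z$, $f$ and $g$ in (7) depend on the sample only through its table of cell counts.

Fix a table with $Z=O(r)$, and regard $\psi=\varphi^N+f+g$ as a nonrandom pair of functions. Then $P[f]=0$. By (6) and Hölder's inequality,
$$|P[g]|=O(r^{3/4}),\qquad P[(f+g)^2]=O(r^{1/2}).$$
Also $|\psi_a|$ is at most a constant times $|y|+|m_T^N|+|m_C^N|$. By the inequalities of Jensen and Hölder, this has an exponential moment bounded uniformly in $N$. Finally, $\operatorname{Var}_P[\psi]\le v$ for small $r$ and large $N$.

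All these bounds are uniform over tables. Apply (4) to each of the at most $(N+1)^{2M}$ tables, and add (3). For small fixed $r$,
$$\Pr\{\hat\tau_{\rm strat}>\tau+\sqrt{2vr}+O(r^{3/4})\}\le e^{-Nr+o(N)}.\tag{9}$$

*Step 3: the lower end of the guard.* We claim that for each small $r$, and all $N$ large enough depending on $r$,
$$K(G,\tilde P)\le r\quad\Longrightarrow\quad L\le\tau+\sqrt{2vr}.\tag{10}$$
Continuous functions are dense in $L^2$. So we can choose a continuous $h$ and a number $v'$ with $V(h)<v'<\min(v,V_{\rm diff})$.

If the claim fails, there are $r_j\to0$, sample sizes so large that $1/b=o(\sqrt{r_j})$, and samples with
$$K(G_j,\tilde P_j)\le r_j,\qquad L_j>\tau+\sqrt{2vr_j}.$$
In particular, $G_j\to P$ weakly and $\Delta_j\to0$.

For large $j$, we have $\tau(G_j)-G_j[S^h]\le2\|h\|_\infty\Delta_j\le\sqrt{\Delta_j}$. Also $\operatorname{Var}_{\tilde P_j}[S^h]\to V(h)$. So (4) gives
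$$\tau(G_j)-\sqrt{\Delta_j}\le\tau(\tilde P_j)+\sqrt{2v'r_j}+O(r_j)<\tau+\sqrt{2vr_j}.$$
Consequently there are candidates $P_j$, with $\kappa_j=K(G_j,P_j)\le R$, such that
$$\ell(P_j,\kappa_j)>\tau+\sqrt{2vr_j}.\tag{11}$$

Apply Lemma 6.2 with $Q=P$. Any limit point $\kappa$ of $\kappa_j$ equals $K(P,P^\mu)\le R$ for some $\mu\ge0$ with $P^\mu\in\mathcal P_B$. Our assumption forces $\mu=0$. Thus $\kappa_j\to0$, and $P_j\to P$ weakly. The fourth moment bound then gives convergence of means, variances and covariances for continuous functions of at most linear growth.

We next show that, for large $j$,
$$\ell(P_j,\kappa_j)\le\tau(P_j)-\sqrt{2v'\kappa_j},\tag{12}$$
$$\tau(P_j)-\tau(\tilde P_j)\le\sqrt{2v'}\,(\sqrt{\kappa_j}+\sqrt{r_j}).\tag{13}$$

For (12), clip $S$ at $\pm A$ and center it within each arm of $P_j$. Call the result $\psi_j$. Fix $V>V_{\rm diff}$, and put $Q_j'=(1-\theta_j\psi_j)P_j$ with $\theta_j=\sqrt{2\kappa_j/V}$. Clipping does not increase variance, so $K(Q_j',P_j)\le\kappa_j$ for large $j$. By (2),
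$$\ell(P_j,\kappa_j)\le\tau(Q_j')=\tau(P_j)-\theta_jP_j[\psi_jS].$$
The limit of $P_j[\psi_jS]$ tends to $V_{\rm diff}$ as $A\to\infty$. Taking $A$ large and $V$ close to $V_{\rm diff}$ proves (12).

For (13), both pairs are balanced, so the left side equals $P_j[S^h]-\tilde P_j[S^h]$. Write $S^h=\psi+\chi$, where $\psi$ is $S^h$ clipped at $\pm A$. Fix $v''\in(V(h),v')$. Apply (4) to $-\psi$ under $P_j$ and to $\psi$ under $\tilde P_j$, both times with $Q=G_j$. This gives
$$P_j[\psi]-\tilde P_j[\psi]\le\{\sqrt{2v''}+o(1)\}(\sqrt{\kappa_j}+\sqrt{r_j}).$$
By Cauchy–Schwarz, the triangle inequality for $H$, and $\chi^2\le(S^h)^4/A^2$,
$$|P_j[\chi]-\tilde P_j[\chi]|\le H(P_j,\tilde P_j)\big(P_j[\chi^2]^{1/2}+\tilde P_j[\chi^2]^{1/2}\big)\le O(1/A)\,(\sqrt{\kappa_j}+\sqrt{r_j}),$$
uniformly in $j$. A large $A$ proves (13).

Adding (12) and (13) gives $\ell(P_j,\kappa_j)\le\tau+\sqrt{2v'r_j}+o(\sqrt{r_j})$. This contradicts (11) and proves (10).

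*Step 4: the upper bound.* By construction, $\hat\tau_{\rm guard}\le\max(\hat\tau_{\rm strat},L+\Delta^2)$. On the event in (10), $\Delta^2\le4Z=O(r)$. So (3), (9) and (10) show that (9) also holds for $\hat\tau_{\rm guard}$. Using it at level $(1+\eta)r$ gives
$$\rho^+(\hat\tau_{\rm guard};P,r)\le\sqrt{2v(1+\eta)r}+O(r^{3/4}).$$
Divide by $\sqrt{2r}$, let $r\downarrow0$, and then let $v\downarrow V_*$ and $\eta\downarrow0$. ∎

### Proof of Corollary 4.3

(a) Relative to the population covariate law, the covariate density of $P_a^\lambda$ is proportional to $\exp(\lambda s_am_a/\pi_a)$. For any $\lambda>0$, the two densities agree if and only if $m_T/\pi_T+m_C/\pi_C$ is almost surely constant. So either every regular level is blocked or none is.

(b) The covariate densities are now proportional to $1+(e^{\lambda s_a/\pi_a}-1)m_a$. For $\lambda>0$ the coefficients of $m_T$ and $m_C$ have opposite signs. Equality of the densities would make $m_T$ an affine function of $m_C$ with negative slope, so no level is blocked.

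As $\lambda$ increases from $0$ to $\infty$, $\Lambda_P'(\lambda)$ increases from $\tau$ to $1$. Meanwhile $r$ increases strictly to
$$-\pi_T\log\Pr(T=1)-\pi_C\log\Pr(C=0)\le R.$$
Choose $\lambda$ with $\Lambda_P'(\lambda)=\tau+\varepsilon$. By Cramér's theorem the exponent of $\hat\tau_{\rm diff}$ at $\varepsilon$ is $r$. By Theorem 4.2(c), that of $\hat\tau_{\rm guard}$ exceeds $r$. ∎

### Proof of Proposition 4.4

Let $Q=P^\lambda$ and $t=\tau(Q)$. By Lemma 6.1(iii) and (ii), it suffices to find $P'\in\mathcal P_B$ and $\kappa\in(0,R)$ with $K(Q,P')\le\kappa$ and $\ell(P',\kappa)$ arbitrarily close to $t$. Below, $\bar a$ denotes the other arm, a superscript $X$ denotes a covariate marginal, and $|W|$ denotes total mass.

(a) Put $y_0=B^{1/4}$. For $\mu>0$, let $W_a=\frac12e^{\mu(S_a-y_0/\pi_a)}Q_a$, which has mass at most $1/2$. Define
$$P'_a=W_a+\big\{W_{\bar a}^X+(1-|W_T|-|W_C|)P^X\big\}\otimes\delta_{s_ay_0}.$$
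This pair is balanced and belongs to $\mathcal P_B$. The measure $e^{-\mu(S_a-y_0/\pi_a)}P_a'$ dominates $Q_a/2$ and has mass at most $3/2$. Hence $K(Q,(P')^{-\mu})\le\log3$. With $\kappa=K(Q,P')+1$, identity (1) gives
$$\ell(P',\kappa)\ge t-(1+\log3)/\mu.$$
Let $\mu\to\infty$.

(b) Put $P'_a=\frac12Q_a+\frac12Q_{\bar a}^X\otimes\delta_{s_aA}$. This is a population with $K(Q,P')\le\log2$. For $0<\mu\le\lambda$,
$$\ell(P',\log2)\ge-\frac1\mu\sum_a\pi_a\log\Big\{\int e^{-\mu S_a}dQ_a+e^{-\mu A/\pi_a}\Big\}.$$
As $A\to\infty$ the right side tends to $-\Lambda_Q(-\mu)/\mu$. This in turn tends to $t$ as $\mu\downarrow0$. ∎

### Proof of Proposition 4.5

The variance ratio follows from $\operatorname{Var}(e)=2$. The estimator can be written as
$$\hat\tau_{\rm reg}=\bar T-\bar C+(\bar X_C-\bar X_T)(\pi_C\hat\beta_T+\pi_T\hat\beta_C).$$
Consider the event that the first treated subject has $X\in[N^{0.4},2N^{0.4}]$ and $e\in[N^{0.9},2N^{0.9}]$, and that $\bar X_C\in[N^{-0.2},2N^{-0.2}]$. Its probability is at least $\exp\{-O(N^{0.9})\}$.

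Condition on this event. The other treated subjects keep their law. So do the control errors and the centered control covariates, which are independent of $\bar X_C$. Thus $\bar T$, $\bar C$ and $\hat\beta_C$ are $O_P(1)$, and $\bar X_T=O_P(N^{-1/2})$.

In the treated arm, the sample variance of $X$ tends to one, and its sample covariance with $e$ is at least $N^{0.3}-O_P(1)$. With conditional probability tending to one, $\hat\beta_T\ge N^{0.3}/2$, and $\hat\tau_{\rm reg}$ exceeds a positive multiple of $N^{0.1}$. Hence $N^{-1}\log\Pr(\hat\tau_{\rm reg}-\tau>\varepsilon)\to0$ for every $\varepsilon$. ∎
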